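\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcC}{\mathcal C}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the No-Free-Loop Condition in Optimal Switching with Random Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the no-free-loop condition can be relaxed in optimal switching with random lag. The plants are independent, failure is the worst state of a plant and carries a penalty, and the switching costs are constant and satisfy the triangle inequality. Suppose that the transition rates are Lipschitz functions of the time since a plant was switched on, and that every plant is able to start and can fail arbitrarily early during startup. Then an optimal control with finitely many switches exists for all revenues and initial states if and only if two conditions hold. Each class of freely interchangeable modes must be closed under componentwise minima, and each plant that is switched within a class must initially have zero startup rate and positive failure rate. We construct a counterexample for every other choice of costs and rates. The two conditions remain sufficient for random rates. In that setting we give lower bounds that determine, for one plant, the worst-case order of the number of switches and of the convergence exponent of the Picard iteration as the failure rate tends to zero.
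\end{abstract}

\section{Introduction}
In an optimal switching problem an operator moves a system between finitely many modes. She collects a revenue that depends on the mode and pays $c_{\vb,\vb'}$ for each move from $\vb$ to $\vb'$. The existence theorems for this problem, such as those in \cite{HJ,DHP,HM,Martyr}, require in one form or another that leaving a mode and returning to it is never free. The reason for this \emph{no-free-loop} condition is elementary. Suppose that a plant earns $B_t$ per unit of time while it is on, with $B$ a Brownian motion, and that switching is free. The plant should then be on exactly when $B_t>0$, and no finite sequence of switches achieves this.

Free loops are allowed in \cite{Alek}, which studies the regularity of the minimal solution to the elliptic system for two modes. In problems with delay, an accumulation of interventions is usually ruled out by the definition of a control, through a minimal time between decisions \cite{BP,LY,HH}. Allowing switches only at Poisson times, as in \cite{LW}, has the same effect.

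The model with random lag and component failure introduced by Perninge \cite{Per} has no such restriction. The operator chooses a switching mode $\xi_t\in\mcI:=\{0,1\}^n$ for $n$ plants. A plant that is switched on comes into operation after a random time and may fail for good. A startup can be aborted and begun again at any moment. Existence of an optimal control is proved in \cite[Theorems 3.3 and 4.6]{Per} under the condition that every loop costs at least $\epsilon>0$. The proof uses a Picard iteration whose $k$th term $V_k$ is the value with at most $k$ switches. It bounds the error by a multiple of $k^{-1/q}$ for each $q>2$, with a constant that blows up as $\epsilon\to0$. For two modes with constant positive costs and no lag, the rate $1/k$ was obtained in \cite{HJ}.

In this article we ask which free loops the existence theorem of \cite{Per} can tolerate. We restrict the model in three ways: the plants are independent, the costs are constants that satisfy the triangle inequality, and failure is the worst state of a plant and carries a terminal penalty. Write $\vb\sim\vb'$ if $c_{\vb,\vb'}=c_{\vb',\vb}=0$, and call Plant $i$ \emph{free} if there are modes $\vb\sim\vb'$ with $b_i\ne b_i'$. Let $g_i(x)$ and $f_i(x)$ be the rates at which a startup of Plant $i$ that has lasted for a time $x$ succeeds and fails, respectively. The two relevant conditions are
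\begin{equation}\label{eq:intro}
\vb\sim\vb'\ \Longrightarrow\ \vb\wedge\vb'\sim\vb,
\qquad\text{and}\qquad
g_i(0)=0<f_i(0)\quad\text{for every free plant.}
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns Lipschitz rates for which every plant is able to start and can fail arbitrarily early during startup. It states that an optimal control with finitely many switches exists for all revenues and initial states \emph{if and only if} \eqref{eq:intro} holds. The no-free-loop condition is the special case in which $\sim$ is equality.

For example, let the failure rates be constant and positive. With Erlang lags of order two, all switching costs can be removed. With exponential lags, no free loop can be allowed. Moreover, for $n\geq 2$, a cost equal to the absolute change in the number of plants that are on admits a counterexample whatever the lags are, because it makes the exchange of two plants free. Plants that cannot fail early, such as those in \cite[Example 2.2]{Per}, are not covered by the necessity part.

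The sufficiency part holds for random rates as well. If $\phi$ is a lower bound for the initial failure rates of the free plants, then a multiple of $\phi$ takes over the role of $\epsilon$. For bounded revenues and zero costs this gives $O(1/\phi)$ switches on average and a Picard error of at most $Ce^{-\phi k/C}$. We show by an example with a random startup rate that neither the order $1/\phi$ nor the order $\phi k$ of the exponent can be improved.

Section~\ref{sec:prel} contains the model, the main theorem and a compactness lemma. Sufficiency is proved in Section~\ref{sec:exist} and necessity in Section~\ref{sec:non}. The lower bounds are given in Section~\ref{sec:low}.

\section{Preliminaries}\label{sec:prel}
Fix $T<\infty$, and let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of a Brownian motion $B$. The operation mode $\alpha$ takes values in $\{-1,0,1\}^n$ and satisfies $\alpha\le\xi$. Order relations between vectors are componentwise, and we identify $\vb\in\mcI$ with the set $\{i:b_i=1\}$. We use the following terminology.
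\begin{itemize}
\item Plant $i$ is \emph{failed} if $\alpha_i=-1$ and \emph{healthy} otherwise. It is \emph{starting} if $(\alpha_i,\xi_i)=(0,1)$ and \emph{operating} if $\alpha_i=1$.
\item The \emph{age} of a plant that is on is the time since it was last switched on. For an operating plant, $\theta_i$ is the time since it last came into operation. Otherwise $\theta_i=0$.
\item At time $t$ and age $x$, a starting plant comes into operation at rate $g_i(t,x)$ and fails at rate $f_i(t,x)$. An operating plant fails at rate $h_i(t,x)$. These are the only \emph{transitions}.
\item A switch to $\vb$ replaces $(\alpha,\xi)$ by $(\alpha\wedge\vb,\vb)$. An \emph{initial state} is a pair $\va\le\vb$, with all clocks equal to zero.
\end{itemize}
The rates take values in $[0,K]$, and we construct the transitions by thinning. Each plant has two Poisson point processes of unit intensity on $[0,T]\times[0,K]$, one for coming into operation and one for failing. These processes are independent of each other and of $B$. A point $(t,y)$ triggers its transition if $y$ is at most the rate for the state at $t-$. We let $\mathbb G=(\mcG_t)$ be the augmented filtration of $B$ and the point processes.

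A \emph{control} $u=(\tau_j,\beta_j)_{j\ge1}$ consists of $\mathbb G$-stopping times $\tau_1\le\tau_2\le\cdots$ in $[0,T]\cup\{\infty\}$ and $\mcG_{\tau_j}$-measurable modes $\beta_j$, such that $N:=\#\{j:\tau_j<\infty\}$ is a.s.\ finite. An \emph{instant} of $u$ is a time at which it makes at least one switch. The switches of an instant are carried out in order, after any transition at that time. With $\beta_0$ the initial mode, we set
\[
R(u):=\Upsilon_{\alpha_T}(\theta_T)+\int_0^T\psi_{\alpha_t}(t,\theta_t)\,dt,
\qquad
J(u):=\E\Big[R(u)-\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}\Big].
\]

\begin{ass}\label{ass}
\begin{enumerate}[(i)]
\item The revenues $\psi_\va(t,z)$ and $\Upsilon_\va(z)$ are non-negative, Lipschitz in $z$, and $\mathbb F$-progressive and $\mathcal F_T$-measurable, respectively. The random variable
$W:=\sup_{\va,z}\Upsilon_\va(z)+\int_0^T\sup_{\va,z}\psi_\va(t,z)\,dt$ is integrable.
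\item There is a $\kappa>0$ such that $\psi_\va(t,z)\ge\psi_{\va'}(t,z')$ and $\Upsilon_\va(z)\ge\Upsilon_{\va'}(z')+\kappa$ whenever $(\va',z')$ arises from $(\va,z)$ by turning one healthy plant into a failed one.
\item The costs are non-negative constants, with $c_{\vb,\vb}=0$ and $c_{\vb,\vb''}\le c_{\vb,\vb'}+c_{\vb',\vb''}$.
\item The rates are $\mathbb F$-predictable, and Lipschitz in the age with a constant $L>0$.
\end{enumerate}
\end{ass}

These assumptions are in force throughout. In examples we use revenues of either sign, since adding a term that does not depend on the state leaves the problem unchanged.

\medskip
\noindent\textbf{Problem 1.} Find a control $u^*$ with $J(u^*)=V:=\sup_uJ(u)$.
\medskip

Let $V_k$ be the supremum over controls with $N\le k$. Dropping all but the first $k$ switches of a control loses at most $\E[W\one_{[N>k]}]$, so $V_k\nearrow V$. By (iii), the relation $c_{\vb,\vb'}=0$ is transitive. Hence $\sim$ is an equivalence relation, and switches of zero cost never lead back to a class that they have left. We let $c_*$ be the smallest positive cost, or $\infty$ if there is none. For general rates the conditions \eqref{eq:intro} read as follows.
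\begin{enumerate}
\item[(C1)] If $\vb\sim\vb'$, then $\vb\wedge\vb'\sim\vb$.
\item[(C2)] There is a $\phi>0$ such that $g_i(\cdot,0)=0$ and $f_i(\cdot,0)\ge\phi$ for every free plant.
\end{enumerate}

\begin{thm}\label{thm:main}
Fix costs and rates as in Assumption~\ref{ass}. Suppose that the rates are deterministic functions of the age alone and that, for each $i$,
\begin{equation}\label{eq:nondeg}
\int_0^Tg_i(x)\,dx>0,\qquad \int_0^sf_i(x)\,dx>0\quad\text{for all }s\in(0,T].
\end{equation}
Then Problem 1 has a solution for all initial states and all revenues satisfying Assumption~\ref{ass} if and only if (C1) and (C2) hold. If either condition fails, there is a counterexample with bounded revenues.
\end{thm}

We end the section with two lemmas.

\begin{lem}\label{lem:couple}
Suppose that two systems are in the same modes at time $t$, with ages that differ by at most $x$, and receive the same switches afterwards. Then their operation modes agree on $[t,T]$ outside an event of probability at most $3nLTx$.
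\end{lem}

\noindent\emph{Proof.} The ages never differ by more than $x$. The systems can separate only at a point $(s,y)$ with $y$ between the two values of some rate, and such points have intensity at most $3nLx$.\qed
\medskip

In particular, if the switches made in an interval of length $x$ are postponed to its end, then the later operation modes change only with probability $O(x)$.

The next lemma follows the compactness method of Baxter and Chacon \cite{BC}. Its last step is a version of Kuhn's passage from behavioural to mixed strategies \cite{Kuhn}.

\begin{lem}\label{lem:compact}
If $J(u^r)\to V$ and $\E[N(u^r)]\le M$ for all $r$, then there is an optimal control with $\E[N]\le M$.
\end{lem}

\noindent\emph{Proof.} Let $\mathcal E$ be the compact metrizable space of sequences $e=(t_j,\vb_j)_{j\geq1}$ in $([0,T]\cup\{\infty\})\times\mcI$ with $t_j$ non-decreasing, where $\infty$ is isolated. We use compactness for stable convergence \cite{JM} in the following form. Along a subsequence, there is a probability $\Q$ on $\Omega\times\mathcal E$ with first marginal $\Prob$ such that
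\begin{equation}\label{eq:stable}
\limsup_r\E[\Phi(\cdot,u^r)]\le\Q[\Phi]
\end{equation}
for all measurable $\Phi$ that are upper semicontinuous in $e$ and bounded above by an integrable function of $\omega$. Both $N$ and the total cost are lower semicontinuous. In particular, $\Q[N]\le M$.

\medskip
\noindent\textbf{Step 1} We show that the expected payoff under $\Q$ is at least $V$. Let $H_\delta$ consist of the pairs $(\omega,e)$ for which $N\le1/\delta$ and every Poisson point $(t,y)$ has the following two properties. No $t_j$ lies in $(t-\delta,t)$. If the plant to which the point belongs is on at $t-$, then $y$ has distance at least $\delta$ from each of its three rates at the current age.

Along a convergent sequence in an $\omega$-section of $H_\delta$, the order of the switches and Poisson points is eventually that of the limit, and the ages at the Poisson points converge. Hence the section is closed, and eventually the same points trigger transitions. It follows that $R$ is continuous on the section, so \eqref{eq:stable} applies to $R\one_{H_\delta}$. Markov's inequality and the compensation formula give
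\[
\Prob[(\omega,u^r)\notin H_\delta]\le(M+2nKM+12nT)\delta .
\]
Since $0\le R\le W$, letting $\delta\to0$ yields $\limsup_r\E[R(u^r)]\le\Q[R]$. Applying \eqref{eq:stable} to minus the cost proves the claim.

\medskip
\noindent\textbf{Step 2} We show that $\Q$ is a mixture of controls. Let $\chi$ be a continuous function of $(t_l,\vb_l)_{l\le j}$ that vanishes for $t_j\ge s$. The variables $\chi(u^r)$ are $\mcG_s$-measurable and converge weakly in $L^2$ to $\Q[\chi|\mcG_T]$. By a monotone class argument and right continuity, $\Q[\chi|\mcG_T]$ is therefore $\mcG_t$-measurable for every bounded Borel $\chi$ of these coordinates that vanishes for $t_j>t$.

Let $\pi$ be an initial segment of $(t_1,\vb_1,t_2,\dots)$. Let $D=[t_j\le t]$ if the next coordinate is $t_j$, and $D=[t_j\le t,\ \vb_j=\vb]$ if it is $\vb_j$. Then
\begin{equation}\label{eq:causal}
\Q[D\,|\,\mcG_T\vee\sigma(\pi)]=\Q[D\,|\,\mcG_t\vee\sigma(\pi)].
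\end{equation}
Indeed, integrate either side against $Z\chi(\pi)$, with $Z$ bounded and $\mcG_T$-measurable. By the previous paragraph $Z$ can be replaced by $\E[Z|\mcG_t]$, after which the two integrals agree.

Now draw the coordinates one at a time, by applying their conditional quantile functions given $(\omega,\pi)$ to independent uniform variables $\mathbf y=(y_1,y_2,\dots)$. The resulting pair $(\omega,u(\omega,\mathbf y))$ has law $\Q$. By \eqref{eq:causal} and induction, $[\tau_j\le t,\ \beta_j=\vb]$ belongs to $\mcG_t\vee\sigma(\mathbf y)$ up to a null set. Fubini's theorem, applied for rational $t$, shows that $u(\cdot,\mathbf y)$ is a control for almost every $\mathbf y$. By Step 1 these controls have average payoff at least $V$. Almost all of them are therefore optimal, and one of the optimal ones has $\E[N]\le M$.\qed

\section{Existence}\label{sec:exist}
Under (C2), switching a plant on slightly later removes a risk of failure and changes little else. The change that it does cause is proportional to the time for which the plant stays on. An optimal control therefore makes free starts only when it expects to keep a plant on for some time.

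\begin{thm}\label{thm:exist}
Suppose that (C1) and (C2) hold, and let
\[
\epsilon_*:=\min\Big\{c_*,\ \frac{\kappa\phi\,e^{-KT}}{LT}\Big\}.
\]
There is a constant $C_n$, depending only on $n$, such that:
\begin{enumerate}[(i)]
\item Problem 1 has a solution with $\E[N]\le C_n(1+\E[W]/\epsilon_*)$.
\item If $W$ is bounded by a constant $\bar W$, then
$\displaystyle V-V_k\le2\bar W\exp\Big(-\frac{k}{C_n(1+\bar W/\epsilon_*)}\Big)$ for all $k$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} \textbf{Step 1} Add $\varepsilon|\vb-\vb'|_1$ to $c_{\vb,\vb'}$, where $\varepsilon>0$. In this penalized problem a maximizing sequence without trivial switches has bounded $\E[N]$. Lemma~\ref{lem:compact} thus gives an optimal control $u=u^\varepsilon$.

Call an instant a \emph{start} if it leaves on a healthy plant that was switched on during that instant. Call it a \emph{stop} if it is not a start and turns off a healthy plant that was on just before. Delete all switches at the other instants. At starts and stops keep only the last switch and, for each healthy plant that was on just before, the first switch that turns it off. This leaves $(\alpha,\theta)$ unchanged and, by the triangle inequality, does not increase the penalized cost. We may thus assume that every instant of $u$ is a start or a stop and has at most $n+1$ switches.

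\medskip
\noindent\textbf{Step 2} Call a start \emph{free} if it occurs before $T$ and all the modes that it visits, including the preceding mode, belong to one class. Fix a stopping time $\gamma$ and a set $\Gamma\in\mcG_\gamma$. Let $\tau$ be the $j$th instant, and put
\[
A:=\Gamma\cap[\tau\ge\gamma\text{ and $\tau$ is a free start}]\in\mcG_\tau .
\]
On $A$, let $\vd$ be the minimum of the visited modes and let $\vb$ be the last of them. By (C1), $\vd\sim\vb$. The set $S$ of healthy plants in $\vb\setminus\vd$ is non-empty and consists of free plants. For $i\in S$ let $\sigma_i>\tau$ be the next time at which Plant $i$ is switched off, or $T$ if there is none.

For $\eta>0$ let $\rho$ be the smallest of $\tau+\eta$, $T$, the next instant and the time of the next Poisson point. Define $\hat u$ by replacing, on $A$, the switches at $\tau$ with a switch to $\vd$ at $\tau$ and a switch to $\vb$ at $\rho$. All other switches of $u$ are kept, as the same random variables. The penalized cost does not increase, so $\E[R(\hat u)-R(u)]\le0$.

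Only the plants in $S$ are affected. Call a Poisson point $(t,y)$ of Plant $i\in S$ \emph{bad} in either of two cases: it brings the plant into operation under $u$ at a time in $(\tau,\rho]$, or $t\in(\rho,\sigma_i]$ and $y$ lies between the values of a corresponding rate at the ages $t-\tau$ and $t-\rho$. Since $g_i(\cdot,0)=0$, the bad points of Plant $i$ have intensity at most $3L\eta$ on $(\tau,\sigma_i]$. Let $D\subset A$ be the event that there is a bad point. The compensation formula, applied conditionally on $B$, gives
\[
\E[W\one_D]\le3L\eta\,\E\Big[W\one_A\sum_{i\in S}(\sigma_i-\tau)\Big].
\]
Let $F\subset A$ be the event that a plant in $S$ fails at $\rho$ under $u$ and that its failure process has no later point. Then
\[
\Prob[F]\ge e^{-KT}(\phi-L\eta)\,\E[\one_A(\rho-\tau)].
\]
Outside $D$ the two operation modes agree, except for a plant in $S$ that fails at $\rho$ under $u$. On $F$ this plant never fails under $\hat u$. As $W\ge\kappa$, Assumption~\ref{ass}(ii) gives $R(\hat u)-R(u)\ge\kappa\one_F-2W\one_D$. On $A$ we have $(\rho-\tau)/\eta\to1$ a.s.\ as $\eta\to0$. Hence
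\[
\kappa\phi\,e^{-KT}\,\Prob[A]\le6L\,\E\Big[W\one_A\sum_{i\in S}(\sigma_i-\tau)\Big].
\]
For each plant, the intervals $(\tau,\sigma_i]$ that arise from different $j$ are disjoint. Summing over $j$, we find that the number $X_\gamma$ of free starts at times $\ge\gamma$ satisfies
\[
\E[X_\gamma|\mcG_\gamma]\le6n\,\E[W|\mcG_\gamma]/\epsilon_* .
\]

\noindent\textbf{Step 3} Let $N_\gamma$ be the number of switches at times $\ge\gamma$, and let $P_\gamma$ be the number of these that have positive original cost. Comparison with the control that omits all these switches on $\Gamma$ gives $\E[P_\gamma|\mcG_\gamma]\le\E[W|\mcG_\gamma]/c_*$. At most $2^n(P_\gamma+1)$ of the switches change the class. There are thus at most $Y:=X_\gamma+2^n(P_\gamma+1)+1$ starts, and at most $n(Y+1)$ stops, at times $\geq\gamma$. Hence $N_\gamma\le(n+1)^2(Y+1)$, and
\begin{equation}\label{eq:count}
\E[N_\gamma|\mcG_\gamma]\le C_n\big(1+\E[W|\mcG_\gamma]/\epsilon_*\big)
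\end{equation}
uniformly in $\varepsilon$.

For every $k$ we have $J(u^\varepsilon)\ge V_k-\varepsilon nk$, so $J(u^\varepsilon)\to V$ as $\varepsilon\to0$. Statement (i) follows from Lemma~\ref{lem:compact} and \eqref{eq:count} with $\gamma=0$. For (ii), let $m:=\lceil2C_n(1+\bar W/\epsilon_*)\rceil$. Taking $\gamma=\tau_{k+1}$ in \eqref{eq:count} gives $\Prob[N>k+m]\le\frac12\Prob[N>k]$, and hence $\Prob[N>k]\le2^{1-k/m}$. Thus $V_k\ge J(u^\varepsilon)-2^{1-k/m}\bar W$. It remains to let $\varepsilon\to0$ and enlarge $C_n$.\qed

\begin{rem}
Suppose that the cost is a sum of costs for the individual plants. Then (C1) is automatic, and Assumption~\ref{ass}(ii) is needed only when the healthy plant has $a_i=0$. Indeed, in Step 2 we can let $\hat u$ keep off for good a plant in $S$ that fails at $\rho$ under $u$. The theorem then covers the revenue $\psi_1=B_t$, $\psi_0=\psi_{-1}=0$ of the introduction, with any positive terminal penalty for failure.
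\end{rem}

\section{Non-existence}\label{sec:non}
In this section the rates depend on the age alone and satisfy \eqref{eq:nondeg}. For a control $u$, let $\sigma$ be its first positive instant, or $T$ if there is none. Then $\sigma>0$ a.s., and the mode on $(0,\sigma)$ is deterministic because $\mcG_0$ is trivial. We construct revenues for which every choice of this first mode is wrong.

We repeatedly use a consequence of the strong Markov property of the noise. If the past is frozen at a stopping time, possibly between two switches of one instant, then the rest of a control is a control for the problem restarted from the current state. Its conditional payoff is therefore at most the value of that problem. Independent noise that enters neither the revenues nor the transitions can be frozen in the same way.

\begin{prop}\label{prop:f0}
Let $n=1$, $c=0$ and $f(0)=0$, and let the plant be healthy and off initially. Then there are bounded revenues for which Problem 1 has no solution.
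\end{prop}

\noindent\emph{Proof.} \textbf{Step 1} Let $\Upsilon_{-1}=-1$, $\Upsilon_0=\Upsilon_1=0$ and $\psi_0=0$. For an $\mathbb F$-stopping time $\zeta$, put
\[
(\psi_{-1}(t),\psi_1(t)):=
\begin{cases}(-1,-1),&t<\zeta,\\ (0,Me^{-t}),&t\ge\zeta.\end{cases}
\]
Let $U(t)$ be the value from time $t$ of a healthy plant that is off, when $\zeta=0$. By \eqref{eq:nondeg} we can fix $t_*\in(0,1)$ and $M$ with $U(t_*)\ge1$. Running a control earlier by $\eta$, and switching off at $T-\eta$, multiplies its running revenue by $e^\eta$ and preserves its failure probability. Thus
\begin{equation}\label{eq:shift}
U(t-\eta)\ge e^\eta U(t)\ge U(t)+\eta,\qquad 0\le\eta\le t\le t_* .
\end{equation}

For $j\geq1$ put $t_j:=2^{-j}t_*$. Let $\Phi(t):=\int_0^t(f(x)\wedge1)\,dx$, which is positive for $t>0$. Choose $w_j>0$ with
\[
w_j\le2^{-j-1}\min\{1,\Phi(t_j)/(MT)\}.
\]
For numbers $\eta_j\in(0,t_j/4)$ to be fixed in Step 3, let $s_j:=t_j-\eta_j$ and $t_j^+:=t_j+\eta_j^2$. The intervals $[s_j,t_j^+]$ are disjoint. Let $E_j$ be an event of probability $w_j$ determined by $B_{t_j^+}-B_{t_j}$, and set $\zeta:=\inf\{t_j^+:E_j\text{ occurs}\}$. By the Borel--Cantelli lemma, $\zeta>0$ a.s.

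\medskip
\noindent\textbf{Step 2} Suppose that $u$ has the plant on during $(0,\sigma)$. We may assume that $u$ makes no trivial switches. Let $\hat u$ stay off until $\sigma$ and then copy $u$, unless the plant has by then failed under $u$, in which case $\hat u$ stays off. Let $\rho>0$ be the smallest of $\sigma$, $\zeta$ and the failure time under $u$.

Before $\rho$, the control $u$ loses at rate $1$ while operating and at expected rate $f(t)$ while starting. It can gain on $\hat u$ only if $\rho=\zeta$, and then by at most $MT$. Since $E_j$ is independent of $\mcG_{t_j}$,
\[
J(u)-J(\hat u)\le MT\sum_jw_j\Prob[\rho\ge t_j]-\E[\Phi(\rho)]\le-\tfrac12\E[\Phi(\rho)]<0 .
\]

\noindent\textbf{Step 3} For $t\in[s_j,t_j]\cup\{t_j^+\}$, let $V(t)$ be the value from time $t$ of a healthy plant that is off, given $\zeta>t$. It is deterministic, and non-increasing on $[s_j,t_j]$. Below, $C$ depends only on $M,K,L$ and $T$. Postponing all switches in $[t_j,t_j^+]$ and using Lemma~\ref{lem:couple}, we get
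\[
V(t_j)\le w_jU(t_j^+)+(1-w_j)V(t_j^+)+C\eta_j^2 .
\]
Next, from time $s_j$ run a nearly optimal control for $U(s_j)$ that does not depend on $B$. At $t_j^+$, continue with it if $E_j$ occurs. Otherwise switch off and act nearly optimally. The running revenue on $[s_j,t_j^+]$ vanishes until a transition occurs, so its expectation is $O(\eta_j^2)$ for either form of $\psi$. A failure in this interval has probability $O(\eta_j^2)$, because $f(x)\le Lx$ and a failure in operation needs two Poisson points. Hence
\[
V(s_j)\ge w_jU(s_j)+(1-w_j)V(t_j^+)-C\eta_j^2 .
\]
By \eqref{eq:shift}, $V(s_j)-V(t_j)\ge w_j\eta_j-2C\eta_j^2$. We choose $\eta_j$ so that this is positive.

Suppose now that $u$ is optimal and has the plant off during $(0,\sigma)$. On $[\sigma\wedge\zeta>s_j]$ its conditional payoff from time $s_j$ must equal $V(s_j)$, and it is at most $\E[V(\sigma\wedge t_j)|\mcG_{s_j}]$. It follows that $\Prob[\sigma\wedge\zeta\ge t_j]=0$ for every $j$. This contradicts $\sigma\wedge\zeta>0$.\qed

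\begin{prop}\label{prop:g0}
Let $n=1$, $c=0$, $f(0)>0$ and $g(0)>0$, and let the plant be healthy and off initially. Then there are bounded deterministic revenues for which Problem 1 has no solution.
\end{prop}

\noindent\emph{Proof.} \textbf{Step 1} Put $\gamma:=f(0)/g(0)$ and $q(s):=\exp(-\int_s^Th(x)\,dx)$. Let $p$ be the Lipschitz function that equals $1-x+2x\sin(5\log x)$ on $(0,e^{-\pi}]$, is affine on $[e^{-\pi},1]$, and equals $-1/\gamma$ on $[1,\infty)$. We have $p\le2$, and $p(x)=1+x$ for arbitrarily small $x>0$. Since $\int_0^xy\sin(5\log y)\,dy\le x^2/\sqrt{29}$, and $p^+(x)\le1-x$ on $[e^{-\pi},1]$, we also have
\begin{equation}\label{eq:p}
\int_0^xp^+(y)\,dy\le x-x^2/10,\qquad 0\le x\le1 .
\end{equation}
For $v\in[1,2]$ and a large $\Lambda$, let $\psi=0$, $\Upsilon_{-1}=0$, $\Upsilon_0=1$ and
\[
\Upsilon_1(T-s):=\max\Big\{1,\ \frac{v(1+\gamma p(\Lambda s))}{q(s)}\Big\}.
\]
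Here $s$ is the time at which the plant came into operation. The revenue is bounded uniformly in $\Lambda$, and it exceeds $1$ only if $s<1/\Lambda$. For large $\Lambda$ the value therefore lies in $[1,2]$. It is continuous in $v$, so we can choose $v$ equal to the value. Let $V(t)$ be the value from time $t$ of a healthy plant that is off. This function is non-increasing, and $V(0)=v$.

\medskip
\noindent\textbf{Step 2} Suppose that $u$ has the plant on during $(0,\sigma)$ and makes no trivial switches. Let $\rho>0$ be the earlier of $\sigma$ and the first transition. Assume first that the plant comes into operation at $\rho=s$. Let $\pi_1$ be the conditional probability that it stays in operation through $T$, and let $\pi_0$ be the conditional probability that it is switched off while healthy. Optional stopping of the martingale $\one_{[\text{no failure in }(s,t]]}\exp(\int_s^th(x)\,dx)$ gives $\pi_0+\pi_1/q(s)\le1$. The conditional payoff is thus at most
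\[
\pi_0v+\pi_1\Upsilon_1(T-s)\le\max\{v,\ q(s)\Upsilon_1(T-s)\}\le v+v\gamma p^+(\Lambda s).
\]
If the plant fails at $\rho$ the payoff is $0$, and in the remaining case the conditional payoff is at most $v$. By compensation,
\[
J(u)-v\le v\,\E[\Psi(\rho)],\qquad\text{where }\ \Psi(s):=\int_0^s\big(\gamma g(t)p^+(\Lambda t)-f(t)\big)\,dt .
\]
For $s\le1/\Lambda$, \eqref{eq:p} gives $\Psi(s)\le\big((\gamma+1)L-f(0)\Lambda/10\big)s^2$. After $1/\Lambda$ the function $\Psi$ is non-increasing. For large $\Lambda$ we thus have $\Psi<0$ on $(0,T]$, and $u$ is not optimal.

\medskip
\noindent\textbf{Step 3} Suppose that $u$ is optimal and has the plant off during $(0,\sigma)$. Then $v\le\E[V(\sigma)]$, so $V(t_0)=v$ for some $t_0>0$. Choose a small $s\in(0,t_0)$ with $p(\Lambda s)=1+\Lambda s$, and switch on at $s$. If the plant comes into operation by $s+\eta$, leave it on. Otherwise switch off at $s+\eta<t_0$ and act optimally up to $o(\eta)$. Since $\exp(-\int_0^{T-s}h(x)\,dx)\ge e^{-Ks}q(s)$, the payoff is at least
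\[
v+\eta\,v\,g(0)\big(e^{-Ks}(1+\gamma+\gamma\Lambda s)-(1+\gamma)\big)+o(\eta).
\]
If $\gamma\Lambda>K(1+\gamma)$, this exceeds $v$ when first $s$ and then $\eta$ are taken small. This is a contradiction.\qed

\medskip
In the last example the operator must keep one of two groups of plants on, and the better group changes infinitely often as $t\searrow0$.

\begin{prop}\label{prop:meet}
Suppose that (C2) holds and (C1) fails. Then there are an initial state and bounded deterministic revenues for which Problem 1 has no solution.
\end{prop}

\noindent\emph{Proof.} It suffices to treat the problem in which only switches of zero cost are allowed. Indeed, we can afterwards scale the revenues so that the oscillation of $R$ is less than $c_*$. A control that makes a costly switch with positive probability is then strictly improved by dropping the first such switch and all later ones.

\medskip
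\noindent\textbf{Step 1} Let $\mcC$ be a class that is not closed under minima. Choose $\vb,\vb'\in\mcC$ such that $\vd:=\vb\wedge\vb'$ is not in $\mcC$ and is maximal with this property. Put $\mcC_\vd:=\{\ve\in\mcC:\ve\ge\vd\}$. Without changing $\vd$, we may take $\vb$ and $\vb'$ minimal in $\mcC_\vd$.

Let $\ve\in\mcC_\vd$. If $\ve\wedge\vb\ne\vd$, then $\ve\wedge\vb\in\mcC$ by maximality of $\vd$, and so $\ve\ge\vb$ by minimality of $\vb$. The same holds for $\vb'$. Therefore
\begin{equation}\label{eq:other}
\text{each }\ve\in\mcC_\vd\setminus\{\vb,\vb'\}\text{ equals }\vb\vee\vb'\text{ or contains a plant outside }\vb\vee\vb' .
\end{equation}
All plants in $\ve\setminus\vd$, for $\ve\in\mcC_\vd$, are free. We start from $(\alpha,\xi)=(\vd,\vb)$.

\medskip
\noindent\textbf{Step 2} We choose a terminal revenue that deters the operator from leaving $\mcC_\vd$ early. By \eqref{eq:nondeg}, the probability $p_0$ that $\alpha_T=\vb$ when no switches are made is positive. Fix $\eta\in(0,T)$ with $n^22^nK\eta\le p_0/3$, and let
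\[
\Upsilon_\va(z):=\one_{[\va\ge\vb]}\prod_{l\in\vd}\Big(1-\frac{T-z_l}{\eta}\Big)^+-\sum_l\kappa_l\one_{[a_l=-1]}.
\]
Here $\kappa_l=p_0/(2n)$ for $l\in\vb$, and $\kappa_l=\Lambda>0$ otherwise. Making no switches gives $\E[\Upsilon]\ge p_0/2$. We claim that, for a suitable $\Lambda$ and all small $\delta$,
\begin{equation}\label{eq:exit}
\text{after a switch out of $\mcC_\vd$ at a time $t\le\delta$ with $\alpha=\vd$, the expectation of $\Upsilon$ is at most $p_0/3$.}
\end{equation}

If the switch turns off a plant in $\vd$, then the product vanishes unless this plant is operating again before time $\eta$. This has probability at most $K\eta$.

Otherwise the switch leaves $\mcC$, and the mode $\vb$ is never used again. Suppose that $\alpha_T\ge\vb$, so that in particular no plant fails. At the last time when a plant in $\vb$ comes into operation, all of $\vb$ is on, and hence so is some healthy plant outside $\vb$. That plant is either starting or has itself come into operation. In both cases some plant has come into operation while a plant outside $\vb$ was starting. Let $\Theta_l$ be the time that Plant $l$ spends starting after the exit. Then
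\[
\Prob[\alpha_T\ge\vb]\le nK\sum_{l\notin\vb}\E[\Theta_l].
\]
Consider a starting period of length $x$ after the exit, and let $F$ be the integral of the failure rate over it. If Plant $l$ is free, then $f_l(0)>0$ and the period begins at an age of at most $\delta$. For small $\delta$, $x$ is thus at most a fixed multiple of $F$. If Plant $l\notin\vb$ is not free, it has at most $2^n$ such periods. Each begins at age zero and satisfies $x\le\eta+TF/\int_0^\eta f_l$. In either case
\[
\E[\Theta_l]\le2^n\eta+C_\eta\Prob[\text{Plant $l$ fails}]
\]
with $C_\eta$ independent of $\delta$. Taking $\Lambda\ge nKC_\eta$ proves \eqref{eq:exit}.

\medskip
\noindent\textbf{Step 3} We now choose the running revenue. Let $M$ be large, and put $\delta:=M^{-2}$ and $p(x):=x\sin(\log x)$. The functions $x^{-2}\int_0^xp^\pm$ are positive, continuous and periodic in $\log x$, so they are bounded below by some $c_0>0$. Put $r_l:=h_l(0)$ for $l\in\vd$ and $r_l:=f_l(0)$ otherwise. Pick $i\in\vb\setminus\vd$ and $i'\in\vb'\setminus\vd$. For $|\vartheta|\le M$ and $x=t/\delta\in[0,1]$, define
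\[
r_iP_i(t):=M(10-2x+p(x))+\vartheta,\qquad r_{i'}P_{i'}(t):=M(10-2x).
\]
Let $r_lP_l(t):=15M$ for the free plants outside $\vb\vee\vb'$, and let $P_l:=0$ for all remaining plants. Extend each $P_l$ affinely to zero on $[\delta,2\delta]$, and by zero afterwards. These functions are Lipschitz and non-increasing. We set
\[
\psi_\va(t):=\sum_lP_l'(t)\one_{[a_l=-1]} .
\]
This revenue is bounded and Borel, although it has no limit as $t\searrow0$, and Assumption~\ref{ass}(ii) holds.

A failure of Plant $l$ at time $t$ now costs an additional $P_l(t)$. By compensation we may, and do, replace this charge by a running cost equal to $P_l(t)$ times the current failure rate of Plant $l$. From here on $C$ and the $O$-terms are uniform in $M$ and $\vartheta$. The running cost is at most $CM$, and its integral is at most $CM\delta=C/M$. In particular, all payoffs are bounded by $C$.

For $t\le\delta$, let $V(t)$ be the value from time $t$ when $\alpha=\vd$, $\xi\in\mcC_\vd$, the plants in $\vd$ have operated since time $0$, and the other ages are zero. It does not depend on the choice of $\xi$. Let $V_l(t)$ be the corresponding value with Plant $l$ failed. By Lemma~\ref{lem:couple}, changing the ages by at most $x$ changes these values by at most $Cx$. By the same lemma, applied after waiting or postponing switches, $V$ and $V_l$ are Lipschitz with constant $CM$. In particular, $V>p_0/3$ on $[0,\delta]$ for large $M$.

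Suppose that $\alpha=\vd$ and $\xi=\ve\in\mcC_\vd$ at a time $t\le\delta$. All ages are at most $t$. Plant $l\in\ve$ therefore fails at rate $r_l+O(t)$, and by (C2) plants come into operation at rate $O(t)$. The running cost and the expected loss of value through transitions, measured relative to $V(t)$, thus have total rate
\begin{equation}\label{eq:G}
G_\ve(t)+O(Mt),\qquad\text{where }\ G_\ve(t):=\sum_{l\in\ve}r_l\big(P_l(t)+V(0)-V_l(0)\big).
\end{equation}
The difference $G_\vb(0)-G_{\vb'}(0)=\vartheta+O(1)$ is continuous in $\vartheta$. We choose $\vartheta=O(1)$ so that it vanishes. By \eqref{eq:other}, on $[0,\delta]$ and for large $M$ we then have
\begin{equation}\label{eq:gap}
G_\vb(t)-G_{\vb'}(t)=Mp(t/\delta),\qquad
G_\ve\ge\max\{G_\vb,G_{\vb'}\}+3M\quad\text{for }\ve\in\mcC_\vd\setminus\{\vb,\vb'\}.
\end{equation}
The operator can hold one of $\vb,\vb'$ for a short time and then switch to the other, which returns all ages outside $\vd$ to zero. By \eqref{eq:G}, this gives
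\begin{equation}\label{eq:Vprime}
V'(t)\le\min\{G_\vb(t),G_{\vb'}(t)\}+CMt\qquad\text{for a.e. }t\le\delta .
\end{equation}

\noindent\textbf{Step 4} Let $u$ be any control. If it leaves $\mcC_\vd$ at time $0$, it is not optimal by \eqref{eq:exit}. Otherwise write $\{\vb,\vb'\}=\{\vb^\circ,\vb^\bullet\}$, where $\vb^\circ$ is not the mode on $(0,\sigma)$. Let $\rho$ be the first positive time at which a transition occurs, a switch leads to $\vb^\circ$, or a switch leads out of $\mcC_\vd$, capped at $\delta$. Then $\rho>0$ a.s. Let $X$ be the time spent before $\rho$ in modes other than $\vb^\bullet$.

If no transition occurs at $\rho$, there are three cases. After a switch out of $\mcC_\vd$, the continuation value is at most $V(\rho)$ by \eqref{eq:exit}. After a switch to $\vb^\circ$ it is at most $V(\rho)+CX$, since the plants in $\vb^\circ\setminus\vd$ are off in $\vb^\bullet$ and so have ages at most $X$. In the remaining case $\rho=\delta$, and it is at most $V(\delta)+C\delta$. Together with \eqref{eq:G}, this gives
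\[
J(u)-V(0)\le\E\Big[\int_0^\rho\big(V'(t)-G_{\xi_t}(t)+CMt\big)\,dt+CX+C\delta\one_{[\rho=\delta]}\Big].
\]
By \eqref{eq:gap}, $G_{\vb^\bullet}-\min\{G_\vb,G_{\vb'}\}$ is one of the two functions $Mp^\pm(t/\delta)$. Its integral over $[0,\rho]$ is therefore at least $c_0M\rho^2/\delta$. Using \eqref{eq:gap} and \eqref{eq:Vprime}, we obtain
\[
J(u)-V(0)\le-\Big(\frac{c_0M-C}{\delta}-CM\Big)\E[\rho^2]-(3M-C)\E[X].
\]
For large $M$, independently of $u$, the right-hand side is negative.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.} Sufficiency is Theorem~\ref{thm:exist}. If (C2) holds and (C1) fails, Proposition~\ref{prop:meet} applies.

Suppose that (C2) fails for the free Plant $i$. Choose $\vb\sim\vb'$ with $b_i=0$ and $b_i'=1$. Start in mode $\vb$, with Plant $i$ healthy and all other plants failed. Give Plant $i$ the revenues of Proposition~\ref{prop:f0} if $f_i(0)=0$, and those of Proposition~\ref{prop:g0} otherwise. To satisfy Assumption~\ref{ass}(ii), add to $\Upsilon$ the number of other healthy plants, which is zero along every path. Every one-plant control can be carried out at no cost by moving between $\vb$ and $\vb'$. Conversely, every control induces a one-plant control with at least the same payoff. An optimal control would therefore solve the one-plant problem, which is impossible.\qed

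\section{Lower bounds for the Picard iteration}\label{sec:low}
We now allow random rates again. Consider the problems with
\begin{equation}\label{eq:class}
n=1,\qquad c=0,\qquad T=2,\qquad K=L=\kappa=1,\qquad W=2
\end{equation}
that satisfy (C2) with a given $\phi\le1$. For these, Theorem~\ref{thm:exist} gives an optimal control with $\E[N]\le C/\phi$, and $V-V_k\le4e^{-\phi k/C}$, where $C$ is an absolute constant.

\begin{thm}\label{thm:low}
For every sufficiently small $\phi>0$, the class of problems that satisfy \eqref{eq:class} and (C2) with constant $\phi$ contains:
\begin{enumerate}[(i)]
\item a problem in which every optimal control has $\E[N]\ge1/(4000\phi)$;
\item for each $k\ge1$, a problem with $V-V_k\ge\frac\phi2e^{-640\phi k}$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} The best time to switch on will be a random time $\Xi$ that is revealed only after it has passed. For $m\ge1$ and $j=1,\dots,m$, put
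\[
w:=160\phi,\qquad\ell:=\frac{(1-w)^m}{8m},\qquad\ell_j:=\ell(1-w)^{1-j},\qquad s_j:=\frac{2j-1}{4m}.
\]
The intervals $[s_j-\ell_j,s_j+2\ell_j]$ are disjoint subsets of $[0,\frac12]$. Let $E_j$ be an event of probability $w$ determined by $B_{s_j+2\ell_j}-B_{s_j+\ell_j}$. Let $\Xi$ be the first $s_j$ for which $E_j$ occurs, or $\infty$ if there is none. The plant is healthy and off initially, and we take
\[
\psi=0,\qquad\Upsilon_a=1+a,\qquad f\equiv\phi,\qquad h\equiv0,\qquad
g(t,x):=\one_{[t>1]}\big(\tfrac12-|t-x-\Xi|\big)^+ .
\]
Then $g(\cdot,0)=0$, so the problem belongs to the class.

\medskip
\noindent\textbf{Step 1} Suppose that the plant is starting at time $1$ and was last switched on at $\nu$. Its startup rate is from then on the constant $\lambda=(\frac12-|\nu-\Xi|)^+$, and any later attempt has rate zero. The best conditional payoff is therefore
\[
G(\lambda):=1+(\lambda-\phi)^+\int_0^1e^{-(\lambda+\phi)t}\,dt .
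\]
This function is non-decreasing and at most $2$. For small $\phi$ we have $G'\ge\frac12$ on $[\frac14,\frac12]$, and so $G(\frac12)-G((\frac12-y)^+)\ge y/8$ for $y\in[0,1]$. Put $H(\nu,s):=e^{-\phi(1-\nu)}G((\frac12-|\nu-s|)^+)$. For small $\phi$, $\nu\in[0,1]$ and $s\in[0,\frac12]$, it follows that
\begin{equation}\label{eq:H}
H(\nu,s)\le H(s,s)-|\nu-s|/10,\qquad H(s,s)\ge11/10 .
\end{equation}
Let $v^*:=\E[H(\Xi,\Xi)]$, where $H(\infty,\infty):=1$.

Consider the control that switches on at each $s_j\le\Xi$ and switches off at $s_j+2\ell_j$ unless $E_j$ occurs. Its aborted attempts have expected total length at most $\sum_j2\ell_j(1-w)^{j-1}=2m\ell$. Hence
\begin{equation}\label{eq:bench}
V\ge v^*-4\phi m\ell .
\end{equation}

\noindent\textbf{Step 2} For an arbitrary control $u$, the process $Z_t:=\one_{[\alpha_t\ne-1]}\exp(\phi\int_0^t\xi_s\,ds)$, $t\le1$, is a bounded martingale of finite variation. Thus $B$ remains a $\mathbb G$-Brownian motion under $\tilde\Prob:=Z_1\cdot\Prob$. By Step 1, $J(u)\le\tilde\E[H(\nu,\Xi)]$. Here $\nu$ is the last time in $[0,1]$ at which the plant is switched on, and the integrand is read as $1$ if $\xi_1=0$ or $\Xi=\infty$.

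Let $D_j$ be the event that $u$ makes no switch from off to on during $(s_j-\ell_j,s_j+\ell_j)$. Under $\tilde\Prob$ the events $E_j,\dots,E_m$ are independent of $\mcG_{s_j+\ell_j}$, so
\[
\tilde\Prob[D_j,\ \Xi=s_j]=w(1-w)^{j-1}\,\tilde\Prob[D_j\,|\,\Xi=\infty].
\]
At least $m-N$ of the events $D_j$ occur. By \eqref{eq:H},
\begin{equation}\label{eq:miss}
J(u)\le v^*-\frac1{10}\sum_j\ell_j\tilde\Prob[D_j,\ \Xi=s_j]
\le v^*-16\phi\ell\;\tilde\E\big[(m-N)^+\,\big|\,\Xi=\infty\big].
\end{equation}

\noindent\textbf{Step 3} Take $m=2k$. Then \eqref{eq:bench} and \eqref{eq:miss} give
\[
V-V_k\ge4\phi m\ell=\tfrac\phi2(1-w)^{2k}\ge\tfrac\phi2e^{-640\phi k}
\]
for $w\le\frac12$, which is (ii).

For (i), take $m=\lfloor1/(2w)\rfloor\ge1/(4w)$, so that $\tilde\Prob[\Xi=\infty]\ge\frac12$. By \eqref{eq:bench} and \eqref{eq:miss}, every optimal control has $\tilde\E[N\,|\,\Xi=\infty]\ge3m/4$. Since $Z_1\le2$, we conclude that $\E[N]\ge3m/16\ge1/(4000\phi)$.\qed

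\end{document}
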